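# How many ordinal levels replace the noise? Low-rank tensor recovery without dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating a low-rank tensor from ordinal observations rely on noise added before quantization, and they deteriorate as the noise vanishes. We ask how many cut-off points make the noise unnecessary. For signals of order $K$ and Tucker rank $(r,\dots,r)$ with well-spread factors, the answer is $1+\mathbb 1\{K=2\}+\mathbb 1\{r=1\}$. In particular, one noiseless bit per entry asymptotically determines the real entries of a higher-order tensor of rank at least two, but not those of a matrix. For $K\ge3$, dimension $d$, $n$ observed entries, $L$ evenly spread levels and Gaussian noise of size $\sigma\in[0,1]$, the optimal mean squared error is $\sigma(\sigma+1/L)\,d/n+(d/Ln)^2$ up to logarithms, and the rank-constrained M-estimator attains it. For rank-one matrices we find the exact order of the noiseless minimax error, which depends on Diophantine properties of the cut-off points.

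## 1 Introduction

Ratings, survey responses and rounded measurements often form multiway arrays whose entries lie in a few ordered categories. Lee and Wang (2020) model such an array as a low-rank tensor plus noise, quantized at $L-1$ cut-off points. At a fixed noise level, they show that the rank-constrained likelihood estimator has the optimal mean squared error $d^{-(K-1)}$. Related guarantees hold for binary and ordinal matrices (Davenport et al., 2014; Bhaskar, 2016) and tensors (Ghadermarzy et al., 2018; Wang et al., 2019; Wang and Li, 2020).

All these guarantees need the noise, and their constants diverge as its scale $\sigma$ tends to zero. The usual explanation is that very different low-rank tensors can have the same signs. That explanation concerns a single cut-off point placed at zero. An ordinal model has several cut-off points, and at most one of them is zero. How many does it take for noiseless labels to determine the signal, and how accurately do they determine it?

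| | Wang and Li (2020) | Lee and Wang (2020) | This paper |
|---|---|---|---|
| Signal | worst case | worst case | random factors |
| Multiple levels | no | yes | yes, with explicit $L$ |
| Covers $\sigma=0$ | no | no | yes |
| Denoising error | $e^{O(1/\sigma^2)}d^{-(K-1)}$ | $e^{O(1/\sigma^2)}d^{-(K-1)}$ | $\sigma d^{-(K-1)}+d^{-2(K-1)}$ |

*Table 1: Error bounds for the probit link with $K\ge 3$ and fixed $L$, omitting logarithms.*

**Our contributions.** We determine the required number of cut-off points for every order and rank. It is one for higher-order tensors of rank at least two, two for rank-one tensors and for matrices of rank at least two, and three for rank-one matrices. For all $K\ge3$ we give upper and lower bounds that match up to logarithms, uniformly in the noise level, the number of levels and the sampling rate. In this setting noise never improves the rate.

Rank-one matrices behave differently. Almost every choice of cut-off points gives the error $d^{-2(L-3)/(L-2)+o(1)}$. The cut-off points $1,2,3$ permit consistent recovery, while $1,2,4,\dots,2^j$ do not for any $j$.

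Our work is related to quantized linear regression. With a known random design, noiseless reconstruction has error inversely proportional to the oversampling (Goyal et al., 1998; Jacques et al., 2013). Nonzero thresholds reveal the norm (Knudson et al., 2016), and the small-noise transition is understood (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). In our problem the design for each factor consists of the other, unknown factors. All factors can be deformed together, and the main task is to decide when such a deformation preserves the labels.

Noiseless ordinal matrices were studied by Gillis and Shitov (2017), who focus on computation, and by Pezeshkpour et al. (2018), who study representation and completion. Lee and Wang (2021) aggregate sign tensors over many levels, and their error bound includes the spacing between levels. Our error is far below that spacing.

Two exact uniqueness theories are close to our identifiability argument. Goaoc et al. (2018) show that order types determine planar measures, whose supports have interior, up to projective maps. Bouyssou and Marchant (2009) study additive representations of ordered categories, the continuum counterpart of our rank-one tensor case. We need approximate versions with a restricted family of hyperplanes, and then a quantitative theory down to the resolution $d/(Ln)$.

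## 2 Preliminaries

Tensors have order $K\ge2$ and dimension $d\ge2$ in each mode, with entries indexed by $\omega=(i_1,\dots,i_K)\in[d]^K$. A slice fixes one index, and a fibre fixes all but one. Let
$$\mathcal P=\{\Theta:\ \text{Tucker rank}(\Theta)\le(r,\dots,r),\ \|\Theta\|_\infty\le\alpha\},\qquad \mathrm{MSE}(\Theta',\Theta)=d^{-K}\|\Theta'-\Theta\|_F^2 .$$
We write $|\cdot|$ for Euclidean norm, Lebesgue measure or cardinality, and $\|t\|_{\mathbb Z}$ for the distance from $t$ to the integers. For $u=(u_1,\dots,u_d)$, put $\|u\|^2=d^{-1}\sum_i|u_i|^2$. The integral of $\psi$ against $\mu$ is $\mu(\psi)$. The positive constants $c,C$ may change from line to line.

## 3 Model formulation and motivation

### 3.1 Observation model

Let $b_1<\dots<b_{L-1}$ be known cut-off points in $[-\alpha,\alpha]$, with $b_0=-\infty$ and $b_L=\infty$. Put $Q(t)=\ell$ for $t\in(b_{\ell-1},b_\ell]$. Let $\Delta$ be the largest gap in the sequence $-\alpha,b_1,\dots,b_{L-1},\alpha$. We observe
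$$y_\omega=Q(\theta_\omega+\sigma\varepsilon_\omega),\qquad\omega\in\Omega .$$
The $\varepsilon_\omega$ are i.i.d. with distribution function $f$, either standard normal (probit) or standard logistic. Each index belongs to $\Omega$ independently with probability $p$, and $n=pd^K$. Denoising is the case $p=1$.

### 3.2 Signal model

A constant tensor cannot be recovered at $\sigma=0$, so the factors must have some spread. Let $F$ be the multilinear form on $(\mathbb R^r)^K$ given by a fixed core tensor, and let
$$\theta_\omega=F(x_\omega),\qquad x_\omega=(x_{1,i_1},\dots,x_{K,i_K}),$$
where $x_{k,i}$ is row $i$ of the $k$th factor matrix. Write $g_k=\nabla_{x_k}F$. It depends only on the other arguments $x_{-k}$, and $F=g_k\cdot x_k$.

**Assumption 1.**

1. The rows are independent. Those of mode $k$ have law $\nu_k$, with a continuous compactly supported density $q_k$. Each $D_k=\{q_k>0\}$ is connected, and $|F|\le\alpha$ on $D=\prod_kD_k$.
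2. Each map $g_k$ has a surjective differential at some point.
3. If $K\ge3$ and $r\ge2$, no contraction $F(a,\cdot,\dots,\cdot)$ is a product of linear forms that have no zeros on $D_2,\dots,D_K$ respectively.

The estimator knows neither $F$ nor the $\nu_k$. Condition 2 holds for generic cores, since their matrix slices are invertible. Condition 3 holds, for example, whenever $D_2=-D_2$.

**Definition 1.** A level $b\ne0$ is *active* if, for every $k$ and every $x_k\in\overline{D_k}$, there is $x_{-k}\in D_{-k}=\prod_{l\ne k}D_l$ with $F(x)=b$.

Thus every possible slice crosses an active level. Some such condition is needed, because a slice that stays away from all nonzero cut-off points can be rescaled without changing its labels.

**Example 1.** Let $r\ge2$, take a generic core, and let $D_k=\{1<|x|<R\}$. Every $b$ with $0<|b|<\lambda R^{K-1}$ is active. Here $\lambda>0$ is the smallest spectral norm of a contraction of the core with a unit vector.

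**Example 2.** Let $r=1$, $F=\prod_kx_k$ and $D_k=(1,R)$. Every $b\in(R,R^{K-1})$ is active.

### 3.3 Two problems

(P1) When $\sigma=0$, how many cut-off points are needed to determine $\Theta$ as $d\to\infty$?

(P2) Given that many, what is the optimal error as a function of $\sigma$, $L$, $n$ and $d$?

## 4 Rank-constrained M-estimator

Let $\pi_\ell(\theta)=\mathbb P\{Q(\theta+\sigma\varepsilon)=\ell\}$ and $\mathcal L(\Theta')=\sum_{\omega\in\Omega}\log\pi_{y_\omega}(\theta'_\omega)$. The estimator of Lee and Wang (2020) maximizes $\mathcal L$ over $\mathcal P$. At $\sigma=0$ it is any member of $\mathcal P$ that reproduces the observed labels. Define
$$m_{K,r}=1+\mathbb 1\{K=2\}+\mathbb 1\{r=1\}.$$

### 4.1 Identifiability without noise

**Theorem 4.1 (Number of cut-off points).** Let $(K,r)\neq(2,1)$, let Assumption 1 hold, and fix the cut-off points. Put
$$E_d=\sup\{\mathrm{MSE}(\Theta',\Theta):\Theta'\in\mathcal P,\ Q(\Theta')=Q(\Theta)\}.$$

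(a) If $m_{K,r}$ of the cut-off points are active, then $E_d\to0$ almost surely.

(b) Suppose $\sup_D|F|<\alpha$ and $L=2$. If $b_1=0$ or $m_{K,r}=2$, then $\liminf E_d>0$ almost surely.

The difference between matrices and tensors has a short explanation. For $r\ge 2$, one level set determines each factor up to a projective map. In a matrix, a translation of one factor can cancel a projective deformation of the other. When $K\ge3$, these two deformations scale differently under the symmetries $x_k\mapsto t_kx_k$, $\prod_kt_k=1$, and cannot cancel.

### 4.2 Estimation error for denoising and completion

In this subsection $K\ge3$, Assumption 1 holds, and the cut-off points include a fixed set $\mathcal B$ of $m_{K,r}$ active levels. The other cut-off points, the number $L\le d^K$, the noise level $\sigma\in[0,1]$ and $p$ may vary with $d$. Constants depend only on $F$, the $\nu_k$, $\alpha$ and $\mathcal B$.

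**Theorem 4.2 (Statistical convergence).** Suppose $\delta:=d\log d/n\le c$. Under the probit link, with probability at least $1-d^{-10}$, every $\hat\Theta\in\mathcal P$ with $\mathcal L(\hat\Theta)\ge\mathcal L(\Theta)$ satisfies
$$\mathrm{MSE}(\hat\Theta,\Theta)\le C\left\{\sigma(\sigma+\Delta)\,\delta+\Delta^2\delta^2\right\}.$$
Under the logistic link, the same holds with $\sigma\delta$ as the first term.

The probit bound has three regimes:

- For $\sigma\ge\Delta$ it is $\sigma^2\delta$, as for unquantized data.
- For $\Delta\delta\le\sigma\le\Delta$ it is $\sigma\Delta\delta$.
- For $\sigma\le\Delta\delta$ it is $(\Delta\delta)^2$.

In particular, a fully observed tensor rounded to precision $\Delta$ is determined to root mean square precision $\Delta\,d^{-(K-1)}\log d$.

This is compatible with the non-monotonic error in the simulations of Lee and Wang (2020). They increase the signal while holding the cut-off points fixed. After normalization, this moves all cut-off points to zero along with the noise.

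**Theorem 4.3 (Lower bound).** Let $d\ge C$ and $n\ge d$. Under either link, every estimator, even one that knows $F$ and the $\nu_k$, satisfies
$$\mathbb P\left\{\mathrm{MSE}(\hat\Theta,\Theta)\ge c\left[\sigma\Big(\sigma+\frac1L\Big)\frac dn+\Big(\frac d{Ln}\Big)^2\right]\right\}\ge\frac15 .$$

The two bounds match up to logarithms for the probit link when $\Delta\asymp1/L$, and for both links when $L$ is fixed.

### 4.3 Rank-one matrices

Now let $K=2$, $r=1$, $\sigma=0$ and $p=1$, with fixed positive cut-off points and $L\ge3$. Rescale so that $z_\ell=\log b_\ell$ runs from $-w$ to $w$. Fix $A\ge6w$ and $\alpha\ge e^{2A+w}$.

Let $\mathcal R_d$ be the class of matrices $\theta_{ij}=e^{s_i+t_j}$ with two properties. First, all $|s_i|,|t_j|\le A+w/2$. Second, every open subinterval of $[-A,A]$ of length $4A/d$ contains some $s_i$ and some $t_j$. Put
$$\gamma_j=\log\frac{b_{j+1}}{b_1}\quad(1\le j\le L-2),\qquad N_d=\min_{a\in\mathbb N_+}\max\Big\{a,\ d\max_j\|a\gamma_j/\gamma_1\|_{\mathbb Z}\Big\}.$$

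**Theorem 4.4 (Arithmetic rate).** For large $d$, the minimax MSE over $\mathcal R_d$ is of order $N_d^{-2}$, with constants depending on the cut-off points, $A$ and $\alpha$. More precisely:

(a) If $\Theta\in\mathcal R_d$ and $\Theta'\in\mathcal P$ have the same labels, then $\|\Theta'-\Theta\|_\infty\le C/N_d$.

(b) Two members of $\mathcal R_d$ have the same labels and MSE at least $c/N_d^2$.

**Corollary 1.** Let $k$ be the dimension over $\mathbb Q$ of the span of the $\gamma_j$. Consistent recovery is possible if and only if $k\ge2$, and the minimax MSE is at least $cd^{-2+2/k}$. For almost all cut-off points it equals $d^{-2(L-3)/(L-2)+o(1)}$.

So three cut-off points are necessary, and almost any three suffice. For $b_\ell\propto\ell$, the number $k$ counts the primes below $L$. Appending a composite number to the cut-off points $1,2,\dots,L-1$ leaves the order of the error unchanged.

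## 5 Proofs

Auxiliary lemmas are collected in the Appendix. In Sections 5.1–5.4, $\mathcal B$ is a set of $m_{K,r}$ active cut-off points.

Call the factors *$\eta$-typical* if there are maps $T_k:D_k\to[d]$ with $\nu_k\{T_k=i\}=1/d$ and $\int|x_{k,T_k(x)}-x|\,d\nu_k\le\eta$. For fixed $\eta$ and large $d$, this holds with probability at least $1-e^{-cd}$, by Hoeffding's inequality on a fine partition of $D_k$. The rows are almost surely distinct and lie in $D_k$, which we always assume.

Let $W_k$ be the interior of $g_k(D_{-k})$. For $b\in\mathcal B$,
$$\text{every }x\in\overline{D_k}\text{ satisfies }g\cdot x=b\text{ for some }g\in W_k. \tag{1}$$
Indeed, the regular points of the polynomial map $g_k$ are dense and invariant under rescaling any argument. Perturb the point in Definition 1 to a regular point, then rescale one argument to return to level $b$.

### 5.1 Global rigidity and proof of Theorem 4.1

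An entry is a *disagreement* of $\Theta'$ if $\mathbb 1\{\theta'_\omega>b\}\neq\mathbb 1\{\theta_\omega>b\}$ for some $b\in\mathcal B$.

**Proposition 5.1.** Let $(K,r)\ne(2,1)$. For every $\tau_0>0$ there is $\eta>0$ with the following property. If the factors are $\eta$-typical and $\Theta'\in\mathcal P$ has at most $\eta d^K$ disagreements, then $\mathrm{MSE}(\Theta',\Theta)\le\tau_0^2$.

*Proof.* Take a sequence of instances with $\eta\to0$, so that $d\to\infty$. It suffices to show that the MSE tends to zero along a subsequence. Write $\theta'_\omega=F'(x'_\omega)$ with rows $x'_{k,i}\in\mathbb R^r$.

Call a row *good* if at most a fraction $\sqrt\eta$ of its slice consists of disagreements. All but $o(d)$ rows are good. A fixed nonempty open subset of $D_{-k}$ contains a nonvanishing fraction of the mode-$k$ fibres, so:

(G) Given boundedly many good rows of mode $k$, for large $d$ some fibre in that subset has no disagreement at these rows.

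Since the entries are bounded, it suffices to prove $\theta'_\omega-\theta_\omega=o(1)$. Here and below, $o(1)$ is uniform over good rows in compact subsets of the $D_k$.

*Step 1: Reduction for $r\ge2$.* Write $\tilde x=(x,1)$ and fix $b\in\mathcal B$. Apply Lemma 3 to the good rows of mode $k$, with $\phi_d(x_{k,i})=\tilde x'_{k,i}$. Take $V$ to be the nonzero multiples of the functions $g\cdot x-b$ with $g\in W_k$. This set is open because $b\neq0$. The hypotheses follow from (1) and (G), after raising the threshold for $\Theta'$ slightly to remove ties. We obtain invertible $A_k$ and scalars $\lambda_{k,i}>0$ with
$$A_k\tilde x'_{k,i}=\lambda_{k,i}(\tilde x_{k,i}+o(1)). \tag{2}$$

On vectors $(x_k,t_k)$, define $\tilde F_b=F(x)-b\prod_kt_k$, and define $\tilde F'_b$ likewise. Let $G_b=\tilde F'_b\circ(A_1^{-1},\dots,A_K^{-1})$ and $\lambda_\omega=\prod_k\lambda_{k,i_k}$. Then, for each $b\in\mathcal B$,
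$$\theta'_\omega-b=\lambda_\omega\,G_b(\tilde x_\omega+o(1)). \tag{3}$$

Any limit $G$ of $G_b/|G_b|$ satisfies $G(\tilde x)(F(x)-b)\ge0$ on $D$, so it vanishes on $D\cap\{F=b\}$. Replace its constant term $G_0$ by $G_0F/b$ and apply Lemma 1. This shows that $G$ is a positive multiple of $\tilde F_b$.

Let $\ell_k$ be the last coordinate of $A_k^{-1}$, viewed as a linear form.

*Step 2: $K\ge3$, $r\ge2$.* Rescale $A_1$ so that $G_b\to\tilde F_b$. Let $e_k$ be the unit vector along $A_k(0,1)$. By construction,
$$G_b(\dots,e_k,\dots)=-b\,\ell_k(e_k)\bigotimes_{l\ne k}\ell_l. \tag{4}$$
Pass to limits $e_k\to(a_k,u_k)$ and $\ell_k/|\ell_k|\to\hat\ell_k$. By (2), $\hat\ell_k(\tilde x)\ge0$ on $D_k$. By (4), the form
$$F(\dots,a_k,\dots)-bu_k\prod_{l\ne k}t_l$$
is a multiple of $\bigotimes_{l\ne k}\hat\ell_l$.

If $a_k\ne0$, the first term is nonzero by Assumption 1(2). The two terms involve disjoint variables and have order $K-1\ge2$, so their sum has rank one only if $u_k=0$. In that case every $\hat\ell_l$ with $l\neq k$ is a linear form in $x_l$ alone, positive on the open set $D_l$. If instead $a_k=0$, then $\hat\ell_l=t_l$ for all $l\ne k$.

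Assumption 1(3) forces $a_1=0$. Then $\hat\ell_3=t_3$ forces $a_2=0$, so $\hat\ell_k=t_k$ for all $k$. Now (4) with $k=1$ gives $\prod_k|\ell_k|\to1$. Applying $\ell_k$ to (2) gives $1=\lambda_{k,i}|\ell_k|(1+o(1))$. Hence $\lambda_\omega\to1$, and (3) finishes this case.

*Step 3: $K=2$, $r\ge2$.* Let $\mathcal B=\{b,b'\}$. Rescale $A_1$ so that $G_b\to\kappa\tilde F_b$ and $G_{b'}\to\kappa'\tilde F_{b'}$ with $\kappa+\kappa'=2$. The difference $G_b-G_{b'}=(b'-b)\ell_1\otimes\ell_2$ has rank one. Its limit contains the block $(\kappa-\kappa')F$, and $F$ has rank $r\ge2$. So $\kappa=\kappa'=1$. Subtracting the two versions of (3) gives $\lambda_\omega\to1$.

*Step 4: $K\ge3$, $r=1$.* Activity keeps $0$ out of $\overline{D_k}$. We may take $x_k>0$ and $F=\prod_kx_k$; the opposite sign is symmetric. For each row put $s=\log x$ and $\xi=\log|x'|$. Around a point of $D\cap\{F=b\}$, take a small box $\prod_kJ_k$ in logarithmic coordinates.

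Consider good rows converging to $s$ and $\bar s$ in $J_k$. By (G), some fibre of $\Theta'$ exceeds $b$ at both rows. If $s>\bar s$, another fibre exceeds $b$ only at the first. Thus the two values of $x'$ eventually have the same sign, and $s>\bar s$ implies $\xi>\bar\xi$. Some good entries in the box exceed $b$, so $\theta'$ is positive on the box.

Next suppose $s_k-\bar s_k>s_l-\bar s_l$ with $k\ne l$. Consider pairs of entries whose coordinates in modes $k,l$ lie slightly below $(s_k,\bar s_l)$ and slightly above $(\bar s_k,s_l)$, and whose other indices agree. Since $K\geq3$, the other coordinates can be chosen so that the first entry is above $b$ and the second is below. These conditions are open, so some such pair has good rows and no disagreement. Monotonicity gives $\xi_k+\bar\xi_l>\bar\xi_k+\xi_l$, and Lemma 2 applies.

The sides of these boxes cover each connected set $\log D_k$, and overlapping sides have asymptotically equal slopes. Hence
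$$\log\theta'_\omega=u_d+\kappa_d(\log\theta_\omega+o(1))$$
for some $u_d$ and $\kappa_d>0$. Entries just above and below a level give $\log b=u_d+\kappa_d(\log b+o(1))$ for both $b\in\mathcal B$. So $\kappa_d\to1$ and $u_d\to0$. ∎

*Proof of Theorem 4.1.* Part (a) follows from Proposition 5.1 and Borel–Cantelli. For (b), put $b=b_1$ and fix a small scalar $u>0$ and a small vector $a\ne0$. If $b=0$, take $\Theta'=(1+u)\Theta$. Otherwise take
$$\theta'_\omega=\theta_\omega|\theta_\omega/b|^u\quad(r=1),\qquad\theta'_{ij}=\frac{\theta_{ij}+b\,a\cdot x_{2,j}}{1+a\cdot x_{2,j}}=b+\frac{\theta_{ij}-b}{1+a\cdot x_{2,j}}\quad(K=2).$$
Each $\Theta'$ lies in $\mathcal P$ and has the labels of $\Theta$. Its MSE has a positive limit by the law of large numbers. ∎

### 5.2 Local rigidity

From here through Section 5.4, $K\ge3$. Let $\psi$ be continuous. Given $x_{-k}$, the $\psi$-weighted density of $F$ at $t\ne0$ is the hyperplane integral
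$$|g_k|^{-1}\int_{\{g_k\cdot x_k=t\}}\psi\,q_k. \tag{5}$$
It vanishes unless $|g_k|\ge c|t|$, so it is continuous in $(x_{-k},t)$. In particular,
$$\text{the density of }F\text{ at }t,\text{ given }x_{-k},\text{ is at most }C/|t|. \tag{6}$$

For $T\subset[K]$ with $|T|\le2$, let $R_T\psi(x_T)$ be the $\psi$-weighted density of $F$ at $b$ given $x_T$, summed over $b\in\mathcal B$. Some mode lies outside $T$, so (5) shows that $R_T\psi$ is continuous. The measure $\mu(\psi)=R_\emptyset\psi$ has surface density $\prod_kq_k/|\nabla F|$ on $\{F\in\mathcal B\}$.

Call a measure $\hat\mu$ on $[d]^K$ *$\eta$-regular* if the following hold for all monomials $\psi=\psi(x_\omega)$ of degree at most $2K$, all $k\ne l$, all $i$, and all $u,v\in\mathbb R^d$:
$$\big|d\cdot\hat\mu(\psi\mathbb 1\{i_k=i\})-R_k\psi(x_{k,i})\big|\le\eta, \tag{R1}$$
$$\Big|\hat\mu(\psi\,u_{i_k}v_{i_l})-d^{-2}\sum_{i,j}R_{kl}\psi(x_{k,i},x_{l,j})u_iv_j\Big|\le\eta\|u\|\|v\|. \tag{R2}$$
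We will apply the next result to measures carried by entries just below and just above the cut-off points.

**Proposition 5.2.** There are $c_*,\eta,\tau_0>0$ with the following property. Let the factors be $\eta$-typical, let $\Theta'\in\mathcal P$ have $0<\mathrm{MSE}\le\tau_0^2$, and put $e=\Theta'-\Theta$. For each power of two $s\in[c_*\sqrt{\mathrm{MSE}},1]$, let $\mu_s^+$ and $\mu_s^-$ be $\eta$-regular. Then
$$\sum_ss^2\big(\mu_s^+\{e\ge s\}+\mu_s^-\{e\le-s\}\big)\ge c_*\,\mathrm{MSE}. \tag{7}$$

*Proof.* We first align the factorizations. Let $\mathcal C$ and $X_k$ be the true core and factor matrices. The pseudoinverse $X_k^+$ has entries $O(1/d)$. Define
$$\mathcal C'=\Theta'\times_1X_1^+\cdots\times_KX_K^+,\qquad X'_k=\big(\Theta'\times_{l\ne k}X_l^+\big)_{(k)}\big(\mathcal C'_{(k)}\big)^+ .$$
Then $|\mathcal C'-\mathcal C|\le C\sqrt{\mathrm{MSE}}$. So $\mathcal C'_{(k)}$ has full row rank and a bounded pseudoinverse, and $X_k^+X'_k=I$. The columns of $X'_k$ therefore span the column space of $\Theta'_{(k)}$, on which $X'_kX_k^+$ is the identity. It follows that $\Theta'=\mathcal C'\times_1X'_1\cdots\times_KX'_K$.

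Let $h_{k,i}$ be the rows of $X'_k-X_k$, and let $G$ be the form with core $\mathcal C'-\mathcal C$. The formulas give
$$|h_{k,i}|\le C,\qquad\sum_ix_{k,i}h_{k,i}^T=0,\qquad\tau^2:=|G|^2+\sum_k\|h_k\|^2\asymp\mathrm{MSE}.$$

We choose a small $\kappa$, then a large $M$, and then small $\eta$ and $\tau_0$. Unless indicated, constants do not depend on these choices. Call a row *large* if $|h_{k,i}|>M\tau$.

*Case 1: $d^{-1}\sum_{\rm large}|h_{k,i}|^2\le\kappa\tau^2$.* Let $\bar h$ be $h$ with the large rows set to zero, and put $\Lambda=G+\sum_k\bar h_{k,i_k}\cdot g_k$. Then $|\Lambda|\le CM\tau$. Define $\tilde\Lambda$ on $D$ in the same way from $\tilde h_k(x)=\bar h_{k,T_k(x)}$.

Expand the square and use (R1), (R2) and the uniform continuity of the kernels. For $j=1,2$ this gives
$$\mu_s^\pm(\Lambda^j)=\mu(\tilde\Lambda^j)+o_{\eta\to0}(1)(M\tau)^j.$$
Also $|\nu_k(x\tilde h_k^T)|\le C(\sqrt\kappa+\eta M)\tau$. For small $\kappa$ and $\eta$, Lemma 4 gives $\mu_s^\pm(\Lambda^2)\ge c\tau^2$. Lemma 6, applied to $\Lambda/(CM\tau)$, then gives
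$$\mu_s^+\{\Lambda\ge c_1\tau/M\}+\mu_s^-\{\Lambda\le-c_1\tau/M\}\ge c_1/M^2 .$$

By (R1), entries with a large row have measure at most $C\kappa/M^2$. On the other entries, $|e-\Lambda|\le CM^2\tau^2$. Take $\kappa$ small relative to $c_1$, and $\tau_0$ small relative to $M^{-3}$. The single scale $s\in(c_1\tau/4M,\,c_1\tau/2M]$ then contributes at least $c\tau^2/M^4$ to (7).

*Case 2: the large rows carry more than $\kappa\tau^2$.* Fix a large row, and put $t=|h_{k,i}|$. Apply Lemma 6 to $h_{k,i}\cdot g_k/(Ct)$ and the restrictions of $d\cdot\mu_s^\pm$ to its slice. The hypotheses follow from (R1) and the first part of Lemma 4. For a small $c_2>0$ we obtain
$$\sum_\pm\mu_s^\pm\{i_k=i,\ \pm h_{k,i}\cdot g_k\ge c_2t\}\ge c_2/d. \tag{8}$$
Assign this row to the scale $s\in(c_2t/4,\,c_2t/2]$, which is at most $1$.

Call any row *$s$-heavy* if its error is at least $c_3s$, where $c_3$ is small. We have $|G|\le t/M$ and
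$$|e-h_{k,i}\cdot g_k|\le C\Big(|G|+\sum_{l\ne k}|h_{l,i_l}|\Big).$$
So an entry counted in (8) has $\pm e\ge s$ unless it has a second $s$-heavy row.

Let $da_s$ be the number of $s$-heavy rows. Then $\sum_ss^2a_s\le C\tau^2$, and $a_s\le C/M^2$ at every assigned scale. By (R2), entries with two $s$-heavy rows have measure at most $C(a_s^2+\eta a_s)$. The remaining entries are counted at most once at each scale. The left side of (7) is therefore at least
$$c\kappa\tau^2-C(M^{-2}+\eta)\tau^2.$$
A large $M$ and a small $\eta$ finish the proof. ∎

### 5.3 Proof of Theorem 4.2

Let $a_0$ be a large constant, and suppose first that $\sigma\ge d^{-a_0}$.

*Step 1: A likelihood bound.* We use the classical square-root likelihood argument (see Wong and Shen, 1995). Let
$$\mathrm{Bh}(\theta,\theta')=-\log\sum_\ell\sqrt{\pi_\ell(\theta)\pi_\ell(\theta')}.$$
This quantity does not increase when categories are merged, and it is at least half the squared total variation distance.

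For both links, $|\partial_\theta\log\pi_\ell|\le C/\sigma^2$ on $[-\alpha,\alpha]$. Discretizing the core and orthonormal factors gives a sup-norm net in $\mathcal P$ of size $e^{Cd\log d}$ and polynomially small mesh. Choose the mesh below $\Delta\delta$, and so small that moving to the net changes $\mathcal L$ by at most $1$.

Given $\Theta$ and $\Omega$, Markov's inequality yields
$$\mathbb P\{\mathcal L(\Theta')\ge\mathcal L(\Theta)-1\}\le\exp\Big(\tfrac12-\sum_{\omega\in\Omega}\mathrm{Bh}(\theta_\omega,\theta'_\omega)\Big).$$
So with probability at least $1-e^{-d}$, the net point $\Theta'$ nearest to any admissible $\hat\Theta$ satisfies
$$n^{-1}\sum_{\omega\in\Omega}\mathrm{Bh}(\theta_\omega,\theta'_\omega)\le C\delta. \tag{9}$$
It suffices to bound the MSE of $\Theta'$.

*Step 2: Localization.* Fix a small $u>0$. By (6) and typicality, at most $Cud^K$ entries of $\Theta$ lie within $u$ of $\mathcal B$. Let $\mathcal E$ be the set of disagreements among the other entries. On $\mathcal E$ we have $\mathrm{Bh}\ge cu^2$, so $|\mathcal E\cap\Omega|\le C\delta n/u^2$.

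By Warren (1968), $J\ge v$ polynomials of degree at most $k$ in $v$ variables have at most $(4ekJ/v)^v$ strict sign patterns. Ties are removed by treating the thresholds as extra variables. Hence, given $\Theta$, there are at most $e^{Cd\log d}$ possible sets $\mathcal E$.

A set with at least $ud^K$ elements meets $\Omega$ in fewer than $un/2$ points with probability at most $e^{-un/8}$. For small $\delta$, a union bound therefore gives $|\mathcal E|<ud^K$. For small $u$, Proposition 5.1 yields $\mathrm{MSE}\le\tau_0^2$, with $\tau_0$ as in Proposition 5.2.

*Step 3: Bands around the cut-off points.* Take $\rho\le1$ from Lemma 5, small enough that $[b-\rho,b+\rho]\subset[-\alpha,\alpha]$ for $b\in\mathcal B$. For each power of two $s\in[C_1\Delta\delta,1]$, put $v=\rho\max(s,\sigma)/4$ and
$$I^\pm_{b,s}=\bigcup_{\ell:\,|b_\ell-b|\le\rho/2}\big(b_\ell\mp[v,2v]\big).$$
These sets satisfy
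$$|I^\pm_{b,s}|\ge v\qquad\text{and}\qquad|I^\pm_{b,s}|\ge c\min\{1,\max(s,\sigma)/\Delta\}. \tag{10}$$
When $\Delta\ge\rho/8$, the first bound implies the second. Otherwise, sum $\min(\text{gap},v)$ over consecutive cut-off points in the window.

For large $C_1$ and small $\delta$, Lemma 5 shows that the corresponding $O(\log d)$ measures $\mu_s^\pm$ are all $\eta$-regular, except with probability $O(d^{-19})$.

Suppose $\theta\in I^\pm_{b,s}$ and $\pm(\theta'-\theta)\ge s$, and merge the categories on each side of the relevant $b_\ell$. If $s\le\sigma$, the two Bernoulli parameters differ by at least $cs/\sigma$. If $s>\sigma$, then $\theta$ and $\theta'$ lie on opposite sides of $b_\ell$, each at distance at least $v$. Their affinity is then at most $2\sqrt{f(z)f(-z)}$, where $z=v/\sigma\ge\rho/4$. This is at most $e^{-z^2/4}$ for the probit link and equals $1/\cosh(z/2)$ for the logistic link. Thus $\mathrm{Bh}(\theta,\theta')\ge\beta_s$, where
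$$\beta_s=\frac{cs^2}{\sigma^2}\ \text{ (probit)},\qquad\beta_s=\frac{cs^2}{\sigma\max(s,\sigma)}\ \text{ (logistic)}.$$

Since $\beta_{2s}\ge2\beta_s$, the sum of $\beta_s$ over the scales at which an entry is counted is at most $2\,\mathrm{Bh}$. By (10), $\beta_s|I^\pm_{b,s}|\ge cs^2/S$, where $S=\sigma(\sigma+\Delta)$ for the probit link and $S=\sigma$ for the logistic link. So (9) gives
$$\sum_ss^2\big(\mu_s^+\{e\ge s\}+\mu_s^-\{e\le-s\}\big)\le CS\delta. \tag{11}$$
Either $c_*\sqrt{\mathrm{MSE}}<C_1\Delta\delta$, or Proposition 5.2 applies and gives $\mathrm{MSE}\le CS\delta$.

*Step 4: The case $\sigma<d^{-a_0}$.* For every $t$, we have $\mathbb P\{|F-t|\le\zeta\}\le C\zeta^{1/K}$. This follows by induction on $K$, splitting according to whether $|g_K|\le\zeta^{1-1/K}$.

Hence, for large $a_0$, with probability at least $1-d^{-20}$ all entries are farther than $\sqrt\sigma$ from all cut-off points. On that event the noiseless labels have conditional probability at least $1-d^{-20}$. When they are observed, $\pi_{y_\omega}(\hat\theta_\omega)>1/2$ for every $\omega\in\Omega$. By symmetry of the noise, $Q(\hat\Theta)=Q(\Theta)$ on $\Omega$.

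Take $\Theta'=\hat\Theta$. Step 2 applies with $\mathcal E\cap\Omega$ empty. All scales in Step 3 exceed $\sigma$, so the left side of (11) vanishes. Proposition 5.2 then forces $c_*\sqrt{\mathrm{MSE}}<C_1\Delta\delta$. ∎

### 5.4 Proof of Theorem 4.3

Fix a mode-1 slice $\Theta_i$, and put
$$\epsilon=c\max\Big\{\sqrt{\sigma(\sigma+1/L)d/n},\ d/(Ln)\Big\}.$$
We claim that generating the labels of this slice from $e^\epsilon\Theta_i$ changes the joint law of factors and data by at most $1/8$ in total variation.

Suppose the second term is the maximum, and couple the noise. By (6), $\log|\theta_\omega|$ has a bounded density. So each label changes with probability at most $CL\epsilon$, and the total variation is at most $CL\epsilon n/d$.

Suppose the first term is the maximum, and let $\chi=-f''/f'$. The Fisher information of one label is $\mathcal I(\theta)=\sigma^{-2}\mathbb E\big[(\mathbb E[\chi(\varepsilon)\mid y])^2\big]$. Let $z=\min_\ell|\theta-b_\ell|/\sigma$. The label is constant on $\{|\varepsilon|<z\}$ and $\chi$ is odd, so
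$$\mathcal I(\theta)\le\sigma^{-2}\,\mathbb E\big[\chi^2\mathbb 1\{|\varepsilon|\ge z\}\big]\le C\sigma^{-2}e^{-z}.$$
By (6), $\mathbb E[\theta^2\mathcal I(\theta)]\le C\sigma^{-2}\min(1,L\sigma)$ for $\theta=e^u\theta_\omega$ and $0\le u\le\epsilon$. Integrating along this path bounds the squared Hellinger distance by $C(n/d)\epsilon^2\sigma^{-2}\min(1,L\sigma)$. The claim follows in both cases when $c$ is small.

Dilation is continuous in $L^1$, so dilating $\nu_1$ by $e^\epsilon$ also changes it by at most $1/8$. Let $U=\log(\|\hat\Theta_i\|_F/\|\Theta_i\|_F)$. The two comparisons show that the laws of $U$ and $U-\epsilon$ are within $1/4$ in total variation. The events $\{|U|<\epsilon/2\}$ and $\{|U-\epsilon|<\epsilon/2\}$ are disjoint, so the first has probability at most $5/8$.

Thus each slice has relative error at least $\epsilon/4$ with probability at least $3/8$. With probability at least $1/4$, this happens for at least $d/6$ slices. Finally, $\mathbb Eg_1g_1^T$ is positive definite, and $|x|\ge c$ on $D_1$ by activity. So typical factors satisfy $\|\Theta_i\|_F^2\ge cd^{K-1}$ for all $i$. ∎

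### 5.5 Proof of Theorem 4.4

*Part (a).* Put $\epsilon=4A/d$ and $q=L-2$. We may assume that $N_d$ is large, since otherwise the bound is trivial. One row and one column of $\Theta$ lie entirely above $b_1$. So the rank-one matrix $\Theta'$ is positive, say $\theta'_{ij}=e^{s'_i+t'_j}$.

For $|s_i|\le4.5w$, a column with $t_j\in(z_\ell-s_i,\,z_\ell-s_i+\epsilon)$ shows that
$$s_i-s_{i'}\ge z_\ell-z_{\ell'}+\epsilon\quad\Longrightarrow\quad s'_i-s'_{i'}>z_\ell-z_{\ell'}. \tag{12}$$

Consider the lattice $\{(k\cdot\gamma,\,k_2/d,\dots,k_q/d):k\in\mathbb Z^q\}$. Its dual vectors have coordinates $a/\gamma_1$ and $d(a_j-a\gamma_j/\gamma_1)$ for $j\ge2$, with $a,a_j\in\mathbb Z$. Since $N_d\le d$, the nonzero ones have length at least $cN_d$.

The covering radius of a $q$-dimensional lattice, multiplied by the length of its shortest nonzero dual vector, is at most $q/2$ (Banaszczyk, 1993). Hence every $u\in[-5w,5w]$ is within $C/N_d$ of some $k\cdot\gamma$ with $|k|_1\le Cd/N_d$.

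Take two rows with $s_i,s_{i'}\in[-2w,2w]$. Applying this to $u=s_i-s_{i'}-C_2/N_d$ with $C_2$ large gives
$$2\epsilon(|k|_1+1)\le s_i-s_{i'}-k\cdot\gamma\le C/N_d .$$
Write $k\cdot\gamma$ as a sum of $|k|_1$ steps $\pm\gamma_j$. Order them so that the partial sums stay within $2w$ of the segment from $0$ to $k\cdot\gamma$.

Starting at $s_{i'}$, realize each step by a row that overshoots it upward by between $\epsilon$ and $2\epsilon$. Finish at $s_i$ using (12) with $\ell=\ell'$. All rows used lie in $[-4.5w,4.5w]$. Summing (12) gives
$$s'_i-s'_{i'}>k\cdot\gamma\ge s_i-s_{i'}-C/N_d.$$
The roles of $i$ and $i'$ are symmetric. After shifting $s'$ and $t'$ in opposite directions, all rows in $[-2w,2w]$ therefore have error at most $C/N_d$.

Suppose all rows in $[-a,a]$ have error at most $\zeta$, where $2w\le a\le A$. If $|t_j|\le a+w/2$, one of $\pm w-t_j$ lies in $[-a+w/2,\,a-w/2]$. The rows just on either side of it give $|t'_j-t_j|\le\zeta+\epsilon$. The same holds with rows and columns exchanged. A bounded number of iterations reaches all indices.

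*Part (b).* Let $\lambda=(2A+w/2)/d$, $s_i=-A-w/4+i\lambda$ and $t_j=s_j+u$. Choose $u\in[0,\lambda)$ so that every $s_i+t_j$ is at distance at least $\lambda/(2L)$ from every $z_\ell$. Let $a$ attain $N_d$. For a small constant $\kappa$, set
$$h(s)=\frac\kappa{N_d}\sin\frac{2\pi as}{\gamma_1},\qquad s'_i=s_i+h(s_i),\qquad t'_j=t_j-h(z_1-t_j).$$

The function $h$ is $C\kappa$-Lipschitz, so both matrices lie in $\mathcal R_d$. A shift by any $\gamma_j$ changes $h$ by at most $C\kappa/d$. So for every $\ell$,
$$|h(s_i)-h(z_1-t_j)|\le C\kappa\big(|s_i+t_j-z_\ell|+1/d\big)<|s_i+t_j-z_\ell|,$$
and the labels agree.

The MSE is at least a constant times the empirical variance of the $h(s_i)$. By Dirichlet's theorem, $a\le N_d=o(d)$. The $s_i$ thus cover at least six periods of $h$, with a mesh that is $o(1)$ of a period. This variance is therefore at least $c/N_d^2$. ∎

*Proof of Corollary 1.* The sequence $N_d$ is nondecreasing, and it is bounded exactly when all $\gamma_j/\gamma_1$ are rational. After clearing denominators, these ratios are integer combinations of $1$ and $k-1$ real numbers. Dirichlet's theorem gives $N_d\le Cd^{1-1/k}$.

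For $q\ge2$ and almost all ratios, Borel–Cantelli gives $\max_j\|a\gamma_j/\gamma_1\|_{\mathbb Z}\ge a^{-1/(q-1)-o(1)}$. Hence $N_d\ge d^{1-1/q-o(1)}$. ∎

## 6 Conclusions

Well-spread low-rank factors can do the work usually assigned to dithering, provided there are $1+\mathbb 1\{K=2\}+\mathbb 1\{r=1\}$ suitable cut-off points. For higher-order tensors, the likelihood estimator is then nearly optimal for every $\sigma\in[0,1]$.

Several questions remain. The bounds for tensors differ by logarithmic factors, and their constants come from compactness, so they do not track the rank. For matrices of rank at least two, we prove consistency but no rate. We also give no polynomial-time guarantee for computing the estimator.

## Appendix: Auxiliary lemmas

**Lemma 1 (Multidegrees).** Let $b$ be active. Let $P_1,\dots,P_J$ be polynomials, each homogeneous in every $x_k$, whose multidegrees are distinct modulo $(1,\dots,1)$. If $\sum_jP_j=0$ on $D\cap\{F=b\}$, then every $P_j$ is zero.

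*Proof.* The level set is locally invariant under $x_k\mapsto e^{t_k}x_k$ with $\sum_kt_k=0$. This multiplies the $P_j$ by distinct exponentials in $t$, which are linearly independent. So each $P_j$ vanishes on the level set, and by homogeneity it vanishes on an open set. ∎

The next lemma is a sequential form of the standard-sequence argument in measurement theory (Krantz et al., 1971).

**Lemma 2 (Increments).** Let $J_1,\dots,J_m$ be open intervals, with $m\ge2$. Attach to each $s\in J_i$ a nonempty family of real sequences indexed by $d$. The difference between a sequence at $s$ and one at $\bar s$ is an *increment of type $i$ and length $s-\bar s$*. Suppose each increment eventually exceeds each increment of another type and smaller length. Then there are $\kappa_d>0$ such that each increment of length $t$ equals $\kappa_d(t+o(1))$.

*Proof.* Increments of positive length are eventually positive, by comparison with a zero increment. Let $U,U'$ have different types and positive lengths $t,t'$. If $t/j>t'/j'$, split them into $j$ and $j'$ consecutive increments of equal lengths. Comparing the pieces gives $U/j>U'/j'$ eventually. Hence $U/U'\to t/t'$.

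Equal types are compared through another type. Negative lengths follow by negation, and length zero follows by squeezing. ∎

**Lemma 3 (Projective rigidity).** Let $r\ge2$, and let $U\subset\mathbb R^r$ be open and connected. Let $V$ be an open set of affine functions, closed under nonzero scaling. Suppose each point of $U$ is a zero of a nonconstant member of $V$.

Let the sets $X_d\subset U$ become dense in $U$, and let $\phi_d:X_d\to\mathbb R^{r+1}$. Assume:

(H) If $x_j^d\in X_d$ converge to $x_j\in U$ for finitely many $j$, and $w\in V$ vanishes at no $x_j$, then for large $d$ some linear form $v$ satisfies $w(x_j)\,v(\phi_d(x_j^d))>0$ for all $j$.

Then there are invertible $A_d$ such that the direction of $A_d\phi_d(x)$ converges to that of $(x,1)$, uniformly on compact subsets of $U$.

*Proof.* Below, $x^d$ denotes any sequence in $X_d$ converging to $x$, and $x'=\phi_d(x^d)$. Statements about primed quantities hold for large $d$.

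*Step 1: A flat simplex.* Fix $z\in U$ and a nonconstant $w_0\in V$ vanishing at $z$. Take a small generic simplex with barycentre $z$, and compress it toward the hyperplane $\{w_0=0\}$. Any fixed hyperplane not parallel to the direction of compression converges to $\{w_0=0\}$.

We thus obtain vertices $p_0,\dots,p_r\in U$ whose barycentric coordinates $\lambda_i$ satisfy
$$\lambda_i\in V,\qquad\lambda_i-\lambda_j\in V\ \ (i\ne j),\qquad\sum_{i\ge1}\lambda_i-r\lambda_0\in V.$$
Put $s_i=\log(\lambda_i/\lambda_0)$. Let $O$ be a cube around $z$ in the coordinates $s_1,\dots,s_r$. Take it so small that $\lambda_i-t\lambda_j\in V$ for all values $t$ of $\lambda_i/\lambda_j$ on $O$.

Let $x\in O$. A perturbation of $\lambda_i$ can have arbitrary signs at the $p_j$ with $j\ne i$, while staying positive at $p_i$ and $x$. By (H), linear forms realize every sign pattern on $p'_0,\dots,p'_r$, so these vectors form a basis. Write $x'=\sum_i\lambda'_i(x)p'_i$. Choosing the signs so that $\lambda'_j(x)v(p'_j)\le0$ for $j\ne i$ shows that $\lambda'_i(x)>0$.

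*Step 2: Ratios keep their order.* Suppose $x,y\in O$ and $(\lambda_i/\lambda_j)(x)>t>(\lambda_i/\lambda_j)(y)$. Perturbing $\lambda_i-t\lambda_j$ gives a form $v$ that is positive at $x'$ and $p'_i$, negative at $y'$, and of arbitrary signs at the $p'_l$ with $l\ne i,j$. Apply $v$ to
$$\lambda'_j(y)x'-\lambda'_j(x)y'=\sum_{l\ne j}\big[\lambda'_j(y)\lambda'_l(x)-\lambda'_j(x)\lambda'_l(y)\big]p'_l,$$
choosing the signs so that the terms with $l\ne i$ are nonpositive. This gives $(\lambda'_i/\lambda'_j)(x)>(\lambda'_i/\lambda'_j)(y)$.

Put $\xi_i=\log(\lambda'_i/\lambda'_0)$. We have shown that $\xi_i$ preserves the strict order of $s_i$, and that $\xi_i-\xi_j$ preserves the strict order of $s_i-s_j$.

Take an increment of $\xi_i$ and a shorter increment of $\xi_j$, with $i\neq j$. Choose two auxiliary points of $O$ whose $s_i$-coordinates slightly shorten the first at both ends, and whose $s_j$-coordinates slightly lengthen the second at both ends. Comparing through these points shows that the first increment is larger. By Lemma 2, after rescaling the $p'_i$ by positive factors,
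$$\xi_i(x^d)=\kappa_d\big(s_i(x)+o(1)\big).$$

*Step 3: The exponent is one.* Suppose $\kappa_d\to\kappa\in[0,\infty]$ along a subsequence, and use the charts $u_i=e^{s_i}$ and $u'_i=e^{\xi_i}$. By (H), finite sets on the two sides of $\{\sum_iu_i=r\}$ have images separated by an affine function of $u'$.

If $\kappa<\infty$, then $(u'_i-1)/\kappa_d\to\varphi(u_i)$, where $\varphi(u)=(u^\kappa-1)/\kappa$, read as $\log u$ when $\kappa=0$. By compactness of the unit sphere, some nonzero $(v_0,\dots,v_r)$ satisfies
$$\Big(v_0+\sum_iv_i\varphi(u_i)\Big)\Big(\sum_iu_i-r\Big)\ge0\quad\text{on }O.$$
The first factor thus vanishes on the hyperplane. Expanding at $u=\mathbf 1$ gives $v_0=0$ and $v_1=\dots=v_r$. Since $r\ge2$, the second-order term gives $\varphi''(1)=\kappa-1=0$.

If $\kappa=\infty$, fix a small $\epsilon$. The points $y_0=(1-2\epsilon)\mathbf 1$ and $y_i=y_0+3\epsilon e_i$ lie below the hyperplane, and $y=(1+\epsilon/2)\mathbf 1$ lies above it. Scale the image coordinates so that $y$ maps to $\mathbf 1$. The image of $y_0$ tends to $0$. The image of $y_i$ has $i$th coordinate tending to infinity and the others tending to zero. Their convex hull eventually contains $\mathbf 1$, contradicting separation.

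So $\kappa_d\to1$, and the map $A_d:p'_i\mapsto(p_i,1)$ works on $O$.

*Step 4: Gluing.* Suppose $A_d$ and $A'_d$ work on overlapping neighbourhoods. Then $A_d(A'_d)^{-1}$ asymptotically fixes $r+2$ directions in general position. After positive rescaling it converges to the identity, so $A_d$ works on both neighbourhoods. By connectedness it works on $U$. Convergence along all sequences $x^d\to x$ gives uniformity on compact sets. ∎

**Lemma 4 (Infinitesimal rigidity).** Let $K\ge3$. Then $M_k:=R_k(g_kg_k^T)\succeq cI$ on $\overline{D_k}$. Moreover, for all multilinear $G$ and all $h_k\in L^2(\nu_k;\mathbb R^r)$,
$$\mu\Big(\big(G+\sum_kh_k\cdot g_k\big)^2\Big)+\sum_k|\nu_k(xh_k^T)|^2\ge c\Big(|G|^2+\sum_k\nu_k(|h_k|^2)\Big).$$

*Proof.* Fix $x_k$. By (1), the values of $g_k$ on the level set include an open piece of the hyperplane $\{g\cdot x_k=b\}$, which spans $\mathbb R^r$. Continuity and compactness give the first claim.

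The left side of the inequality is the quadratic form of a nonnegative operator. This operator is multiplication by the $M_k$, plus terms with continuous kernels or finite rank. It is therefore a compact perturbation of an invertible operator. By the Fredholm alternative, it suffices to show that its kernel is trivial.

Let $(G,h)$ be in the kernel. Testing against functions of $x_k$ gives
$$M_kh_k=-R_k(Gg_k)-\sum_{l\ne k}\int R_{kl}(g_kg_l^T)h_l\,d\nu_l .$$
So the $h_k$ are continuous, and
$$G+\sum_kh_k\cdot g_k=0\quad\text{on }D\cap\{F\in\mathcal B\}. \tag{13}$$

Suppose $r\ge2$, and write $h=h_k$. By (13), for $g\in W_k$ the function $g\cdot h$ is affine on $D_k\cap\{g\cdot x=b\}$. By (1), each point has a neighbourhood on which $g\cdot h$ is affine along $g^\perp$, for all $g$ in some open set. This property survives mollification, so assume for the moment that $h$ is smooth.

The second derivative $D^2h(x)[u,u]$ is then parallel to $u$ for an open set of $u$. This is a polynomial identity in $u$, so $D^2h(x)[u,u]=2(v(x)\cdot u)u$ for some vector $v(x)$. For $i\ne j$ this says
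$$\partial_i^2h^{(i)}=2v_i,\qquad\partial_i\partial_jh^{(j)}=v_i,\qquad\partial_i^2h^{(j)}=0 .$$
Comparing third derivatives gives $\partial_iv_i=0$ and $\partial_jv_i=2\partial_iv_j=4\partial_jv_i$. So $v$ is constant. Removing the mollification and using connectedness, we obtain
$$h_k(x)=a_k+B_kx+(v_k\cdot x)x\quad\text{on }D_k.$$

On $\{F=b\}$, equation (13) now reads
$$\sum_ka_k\cdot g_k+b\sum_kv_k\cdot x_k+\Big(G+\sum_kB_kx_k\cdot g_k\Big)=0 .$$
The multidegrees are $\mathbf 1-e_k$, $e_k$ and $\mathbf 1$. They are distinct modulo $\mathbf 1$ because $K\ge3$. Lemma 1 gives $a_k=v_k=0$.

Suppose $r=1$, with $x_k>0$, and put $u_k(s)=e^{-s}h_k(e^s)$. By (13), $\sum_ku_k(s_k)$ takes one constant value on both level sets. Solving for a third coordinate shows that $u_k(s)+u_l(t)$ locally depends only on $s+t$. So the $u_k$ are affine with a common slope. The two levels force this slope to be zero.

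In both cases $h_k=B_kx$. The condition $\nu_k(xh_k^T)=0$ gives $B_k=0$, and Lemma 1 gives $G=0$. ∎

**Lemma 5 (Thin bands are regular).** Let $K\ge3$. For every $\eta>0$ there are $\rho,C_0>0$ with the following property. For $b\in\mathcal B$, let $I_b\subset[b-\rho,b+\rho]$ be a deterministic Borel set with $|I_b|\ge C_0\delta$. For large $d$, with probability at least $1-d^{-20}$, the measure
$$\hat\mu(E)=\sum_{b\in\mathcal B}\frac{|\{\omega\in E\cap\Omega:\theta_\omega\in I_b\}|}{n|I_b|}$$
is $\eta$-regular.

*Proof.* It suffices to treat one level $b$, one monomial $\psi$, and the modes $k=1$, $l=2$. Put $I=I_b$ and $N=n|I|/d\ge C_0\log d$. Call $\omega$ *counted* if $\omega\in\Omega$ and $\theta_\omega\in I$. Let $H_{ij}$ be the sum of $\psi(x_\omega)$ over counted entries with $i_1=i$ and $i_2=j$. Conditions (R1) and (R2) say that $H/N$ is close to the matrix $d^{-1}R_{12}\psi(x_{1,i},x_{2,j})$ in row sums and in operator norm.

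*Counts.* We claim that every subtensor with $j\le K-2$ free modes has at most $B_j=a^j(1+N/\sqrt d)$ counted entries, where $a$ is a large constant. This is trivial for $j=0$.

For the inductive step, choose a free mode and condition on the rows of all other modes. The count is a sum of $d$ independent counts, with total mean at most $Cp|I|d^j\le CN/d$ by (6). Truncate each at $B_{j-1}$. By Chernoff's bound, the truncated sum exceeds $aB_{j-1}$ with probability at most $(C/\sqrt d)^a$. A union bound proves the claim, with failure probability below any prescribed power of $d$. Put $B=B_{K-2}$.

*Fluctuations.* Condition on the rows of all modes other than 3. Then $H$ is a sum of $d$ independent matrices, one for each mode-3 slice. Replace a summand by zero if one of its rows or columns involves more than $B$ counted entries. By the claim and Markov's inequality, except with probability $d^{-30}$ this leaves $H$ unchanged and moves its conditional mean by at most $d^{-2}$.

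The truncated summands have norm at most $CB$. Bounding by absolute row sums and using (6), both matrix variances are at most $CBN$.

For independent centred $d\times d$ matrices with norms at most $R$ and both variances at most $v$, the norm of the sum exceeds $t$ with probability at most $2d\exp\{-t^2/(2v+2Rt/3)\}$ (Tropp, 2012, Theorem 1.6). So, except with probability $O(d^{-30})$, $H$ is within
$$C\big(\sqrt{BN\log d}+B\log d\big)\le\eta N/4$$
of its conditional mean. The inequality holds for large $C_0$ and $d$, because $B\log d/N\le C(1/C_0+\log d/\sqrt d)$. The scalar Bernstein inequality gives the same bound for every row sum.

*Means.* The conditional mean of $dH_{ij}/N$ is the average of (5), taken for mode 3, over $t\in I$ and over the rows of modes $4,\dots,K$. For small $\rho$ and sufficiently typical factors, uniform continuity puts it within $\eta/4$ of $R_{12}\psi(x_{1,i},x_{2,j})$ for all $i,j$. Typicality also puts the average of $R_{12}\psi(x_{1,i},x_{2,j})$ over $j$ within $\eta/4$ of $R_1\psi(x_{1,i})$. ∎

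**Lemma 6 (One-sided tails).** Let $\mu^\pm$ have mass at most $C$, and let $|Z|\le1$. Suppose $\mu^\pm(Z^2)\ge\beta$ and $|\mu^+(Z)-\mu^-(Z)|\le\beta$. Then, with $u=\beta/(8C)$,
$$\mu^+\{Z\ge u\}+\mu^-\{Z\le-u\}\ge\beta/4.$$

*Proof.* We have
$$2\mu^+(Z_+)+2\mu^-(Z_-)=\mu^+(|Z|)+\mu^-(|Z|)+\mu^+(Z)-\mu^-(Z)\ge\beta.$$
The left side is at most $4uC$ plus twice the quantity to be bounded. ∎
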